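# A Short Proof of the Performance Bound for Regularized Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the finite-sample performance bound that Farahmand, Ghavamzadeh, Szepesvári and Mannor (2016) established for REG-LSPI, a regularized policy iteration algorithm for nonparametric function spaces. The algorithm evaluates a policy by solving two coupled penalized least-squares problems. We control both with one uniform inequality that has the algorithm's own penalty built in. The smoothness of the inner solution then cancels, and the coupling is resolved by a few lines of algebra. The uniform inequality is proved directly from the inequalities of Markov and Hoeffding. We keep the original algorithm, assumptions and regularization coefficients. For every sample size, we recover the rate without logarithmic loss, as well as the dependence on the smoothness of the value functions and on the concentrability coefficients.

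**Keywords:** reinforcement learning, approximate policy iteration, regularization, metric entropy, finite-sample analysis

## 1. Introduction

We consider approximate policy iteration (API) in a discounted Markov Decision Process (MDP) with a large state space and finitely many actions. Farahmand et al. (2016) analyzed REG-LSPI, an API algorithm whose evaluation step, REG-LSTD, is a regularized form of least-squares temporal difference learning. They assume that the balls of the regularizer have metric entropy of order $u^{-2\alpha}$ at scale $u$. Their Theorem 11 shows that the squared Bellman error after $n$ samples is $O(n^{-1/(1+\alpha)})$, which is the minimax rate. Their main result, Theorem 14, turns this into a bound on the loss of the final policy.

The difficulty is that REG-LSTD fits an inner regression whose target depends on the solution of an outer problem, and both problems use the same data. The original treatment of this coupling takes ten auxiliary results and more than twenty pages. Estimators of a similar kind have since been studied by Chen and Jiang (2019), Dikkala et al. (2020), Duan et al. (2021), Liao et al. (2021) and Uehara et al. (2021). We discuss these works, and the sources of our techniques, in Section 4.3.1.

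### 1.1 Contributions

Our contribution is a complete and much shorter proof of Theorem 14 of Farahmand et al. (2016), restated below as Theorem 5. It rests on three observations.

1. The inner solution can be eliminated in the *empirical* norm. Only the final Bellman residual has to be transferred to the population norm.
2. If the deviation bound charges each function the same quadratic penalty as the algorithm does, the smoothness of the inner solution cancels. It never has to be estimated.
3. The control of the noise and the transfer between norms are two cases of one inequality, for functions of the form $\Delta(\Delta-sW)$. Here $\Delta$ is a regression error, $W$ is the noise, and $s\in\{0,4\}$.

We use no result of the original paper and no theorem of empirical process theory. We also prove the error propagation bound that the original paper quotes.

## 2. Background and Notation

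### 2.1 Markov Decision Processes

The MDP has state space $\mathcal X$, finite action set $\mathcal A$ and discount factor $0\le\gamma<1$. A pair $z\in\mathcal X\times\mathcal A$ generates a reward $R$ and a next state $X'$, and $\bar r(z)=\mathbb E[R\mid z]$. A policy is a measurable map $\pi:\mathcal X\to\mathcal A$. For bounded $Q$, put
$$(P^\pi Q)(z)=\mathbb E\big[Q(X',\pi(X'))\mid z\big],\qquad T^\pi Q=\bar r+\gamma P^\pi Q .$$
The action-value function $Q^\pi$ is the fixed point of $T^\pi$. If $|R|\le R_{\max}$, then $\|Q^\pi\|_\infty\le R_{\max}/(1-\gamma)$. We write $\pi^*$ for an optimal policy, so $Q^*=Q^{\pi^*}\ge Q^\pi$ for every $\pi$. The greedy policy $\hat\pi(\cdot;Q)$ selects a maximizer of $Q(x,\cdot)$ in each state $x$.

### 2.2 Norms and Function Spaces

Let $\mathcal F$ be a set of measurable functions on $\mathcal X$. Let $\mathcal F^{|\mathcal A|}$ consist of the functions $Q$ with $Q(\cdot,a)\in\mathcal F$ for all $a$, and let $\hat\Pi$ be the set of their greedy policies. We denote the $L_2(\nu)$-norm by $\|\cdot\|_\nu$ and the $L_1(\rho)$-norm by $\|\cdot\|_{1,\rho}$. The least number of supremum-norm balls of radius $u$ that cover a set $\mathcal G$ is $\mathcal N_\infty(u,\mathcal G)$.

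### 2.3 Samples and the Empirical Bellman Operator

A transition is a triple $\xi=(Z,R,X')$, where $Z\sim\nu$ and $(R,X')$ is generated by the MDP from $Z$. We call its law $\mu$. Given transitions $\xi_1,\dots,\xi_n$, write
$$\mu g=\mathbb E[g(\xi)],\qquad \mu_ng=\frac1n\sum_{i=1}^ng(\xi_i),\qquad \langle f,g\rangle_n=\mu_n(fg),\qquad \|g\|_n^2=\mu_ng^2 .$$
Functions of $Z$ are also regarded as functions of $\xi$. The empirical Bellman operator is $(\hat T^\pi Q)(\xi)=R+\gamma Q(X',\pi(X'))$. Its conditional mean given $Z$ is $(T^\pi Q)(Z)$.

## 3. The Regularized Policy Iteration Algorithm

Given a policy $\pi$, a regularizer $J$ and a coefficient $\lambda>0$, REG-LSTD computes
$$\hat h_Q=\operatorname*{argmin}_{h\in\mathcal F^{|\mathcal A|}}\Big[\|h-\hat T^\pi Q\|_n^2+\lambda J^2(h)\Big],\tag{1}$$
$$\hat Q=\operatorname*{argmin}_{Q\in\mathcal F^{|\mathcal A|}}\Big[\|Q-\hat h_Q\|_n^2+\lambda J^2(Q)\Big].\tag{2}$$
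REG-LSPI starts from $\pi_0\in\hat\Pi$. For $k=0,\dots,K-1$, it solves (1)–(2) with $\pi=\pi_k$ and $\lambda=\lambda^{(k)}$, calls the solution $\hat Q^{(k)}$, and sets $\pi_{k+1}=\hat\pi(\cdot;\hat Q^{(k)})$. The output is $\pi_K$. As in the original paper, the minimizers are taken to exist and to be measurable.

## 4. Theoretical Analysis

We first bound the policy evaluation error (Section 4.1), then follow it through the iterations (Section 4.2), and finally combine the two bounds (Section 4.3). The assumptions are those of Farahmand et al. (2016), with their numbering.

**Assumption A1 (MDP Regularity)** Rewards satisfy $|R|\le R_{\max}$.

**Assumption A2 (Sampling)** Each iteration uses $n$ i.i.d. transitions with law $\mu$, independent of those used earlier.

**Assumption A3 (Regularizer)** $J$ denotes a pseudo-norm on $\mathcal F$ and one on $\mathcal F^{|\mathcal A|}$. They satisfy $J(Q(\cdot,a))\le J(Q)$ for all $Q\in\mathcal F^{|\mathcal A|}$ and $a\in\mathcal A$.

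**Assumption A4 (Capacity of Function Space)** For some $C>0$ and $0<\alpha<1$, the balls $\mathcal F_\tau=\{f\in\mathcal F:J(f)\le\tau\}$ satisfy
$$\ln\mathcal N_\infty(u,\mathcal F_\tau)\le C(\tau/u)^{2\alpha}\qquad(u,\tau>0).$$

**Assumption A5 (Function Space Boundedness)** Every $Q\in\mathcal F^{|\mathcal A|}$ satisfies $\|Q\|_\infty\le Q_{\max}$, where $Q_{\max}\ge R_{\max}$.

The original A1 and A5 also require compactness of $\mathcal X$ and a condition that makes suprema measurable. Our proof needs neither.

**Assumption A6 (Function Approximation Property)** $Q^\pi\in\mathcal F^{|\mathcal A|}$.

We take $J(Q^\pi)>0$, as does the original paper (its footnote 13), so that the coefficient $\lambda$ below is defined.

**Assumption A7 (Expansion of Smoothness)** There are $L_R,L_P\ge0$ such that every $Q\in\mathcal F^{|\mathcal A|}$ satisfies $T^\pi Q\in\mathcal F^{|\mathcal A|}$ and
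$$J(T^\pi Q)\le L_R+\gamma L_PJ(Q).$$

The original paper also treats the membership $T^\pi Q\in\mathcal F^{|\mathcal A|}$ as part of A7; see the sentence after its equation (48).

### 4.1 Policy Evaluation Error

**Theorem 1 (Policy Evaluation)** *Fix a policy $\pi$ and let Assumptions A1–A7 hold. Let $\hat Q$ solve (1)–(2) with $\lambda=[nJ^2(Q^\pi)]^{-1/(1+\alpha)}$. For every $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\|\hat Q-T^\pi\hat Q\|_\nu^2\le\left[c_1(1+\gamma^2L_P^2)\,J^{\frac{2\alpha}{1+\alpha}}(Q^\pi)\ln\frac2\delta+\frac{22\,L_R^2}{J^{\frac2{1+\alpha}}(Q^\pi)}\right]n^{-\frac1{1+\alpha}} .$$
*Here $c_1=c/(1-\alpha)^2$, and $c$ depends only on $Q_{\max}$, $|\mathcal A|$ and $C$.*

The proof is in Appendix A. The original paper calls its constants universal, but its proof gives them the same dependencies as ours. It explicitly allows dependence on $Q_{\max}$ and $|\mathcal A|$. It absorbs $C$ and $1/(1-\alpha)$ when it evaluates the entropy integrals in its Lemmas 21 and 24.

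**Remark 2** The original Theorem 11 has $\ln(1/\delta)$ in place of $\ln(2/\delta)$. For $\delta\le1/2$ these agree within a factor of two. The difference does not affect the main theorem for any $\delta$.

For the evaluation bound, some such change is necessary as $\delta\to1$. Take one state, one action, reward $1$, $\gamma=1/2$, $\mathcal F=[1,3]$ and $J=|\cdot|$. Then $Q^\pi=2$, and the assumptions hold with $L_R=0$ and $L_P=3$. We have $\hat h_Q=\max\{1,(1+Q/2)/(1+\lambda)\}$, so the objective in (2) is strictly increasing near $Q=2$. The Bellman error is therefore a positive nonrandom number, whereas the bound with $\ln(1/\delta)$ tends to zero.

### 4.2 Error Propagation in API

If $\gamma=0$, then $Q^\pi=Q^*$ for every $\pi$. We therefore assume $\gamma>0$ in this section and the next. Let $\rho$ be a distribution on $\mathcal X\times\mathcal A$ under which performance is measured.

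**Definition 3 (Concentrability; Farahmand et al., 2010, 2016)** *Let $c_{\rho,\nu}(m_1,m_2;\pi)$ be the $L_2(\nu)$-norm of the density of $\rho(P^{\pi^*})^{m_1}(P^\pi)^{m_2}$ with respect to $\nu$, or $\infty$ if there is no density. For $0\le k<K$ and $r\in[0,1]$, put*
$$a_k=\frac{(1-\gamma)\gamma^{K-k-1}}{1-\gamma^{K+1}},$$
$$\Gamma_k(\pi,\pi')=\sum_{m\ge0}\gamma^m\big[c_{\rho,\nu}(K-k,m;\pi)+c_{\rho,\nu}(K-k-1,m+1;\pi')\big],$$
$$C_{\mathrm{PI}}(K;r)=\Big(\frac{1-\gamma}2\Big)^2\sup_{\pi'_0,\dots,\pi'_K}\ \sum_{k=0}^{K-1}a_k^{2(1-r)}\,\Gamma_k^2(\pi'_k,\pi'_{k+1}).$$

The next result is due to Farahmand et al. (2010). We prove it in Appendix C.

**Theorem 4 (Error Propagation)** *Let Assumption A1 hold. Let $\hat Q^{(0)},\dots,\hat Q^{(K-1)}$ be bounded, let $\pi_{k+1}=\hat\pi(\cdot;\hat Q^{(k)})$, and put $\varepsilon_k=\hat Q^{(k)}-T^{\pi_k}\hat Q^{(k)}$. For every $r\in[0,1]$ with $C_{\mathrm{PI}}(K;r)<\infty$,*
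$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\left[\Big(C_{\mathrm{PI}}(K;r)\sum_{k=0}^{K-1}a_k^{2r}\|\varepsilon_k\|_\nu^2\Big)^{1/2}+\gamma^{K-1}R_{\max}\right].$$

### 4.3 Performance Loss of REG-LSPI

**Theorem 5 (Theorem 14 of Farahmand et al., 2016)** *Run REG-LSPI with $\lambda^{(k)}=[nJ^2(Q^{\pi_k})]^{-1/(1+\alpha)}$. Suppose that A1–A5 hold, that A6 and A7 hold for all $\pi\in\hat\Pi$, and that $\inf_{r\in[0,1]}C_{\mathrm{PI}}(K;r)<\infty$. For every $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[C_{\mathrm{LSPI}}\;n^{-\frac1{2(1+\alpha)}}+\gamma^{K-1}R_{\max}\Big],$$
*where*
$$C_{\mathrm{LSPI}}=C_{\mathrm I}^{1/2}(\delta)\inf_{r\in[0,1]}\Big(C_{\mathrm{PI}}(K;r)\sum_{k=0}^{K-1}a_k^{2r}\Big)^{1/2},$$
$$C_{\mathrm I}(\delta)=\sup_{\pi\in\hat\Pi}\left[2c_1(1+\gamma^2L_P^2)\,J^{\frac{2\alpha}{1+\alpha}}(Q^\pi)\ln\frac K\delta+\frac{22\,L_R^2}{J^{\frac2{1+\alpha}}(Q^\pi)}\right].$$

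**Proof** If $K=1$, the claim holds with certainty, because
$$0\le Q^*-Q^{\pi_1}=\gamma\big(P^{\pi^*}Q^*-P^{\pi_1}Q^{\pi_1}\big)\le\frac{2\gamma R_{\max}}{1-\gamma}.$$
Let $K\ge2$, so that $\ln(2K/\delta)\le2\ln(K/\delta)$. Conditionally on the earlier samples, $\pi_k\in\hat\Pi$ and $\lambda^{(k)}$ are fixed. Theorem 1 thus applies to iteration $k$ with confidence parameter $\delta/K$. By the union bound, with probability at least $1-\delta$,
$$\|\varepsilon_k\|_\nu^2\le C_{\mathrm I}(\delta)\,n^{-1/(1+\alpha)}\qquad\text{for all }k<K.$$
Insert this into Theorem 4 and take the infimum over $r$. ∎

Since $\sum_ka_k^{2r}=\big(\frac{1-\gamma}{1-\gamma^{K+1}}\big)^{2r}\frac{1-\gamma^{2rK}}{1-\gamma^{2r}}$, our $C_{\mathrm{LSPI}}$ has the original form. The original $C_{\mathrm I}$ contains a further nonnegative term, proportional to $L_R^{2\alpha/(1+\alpha)}$, which turns out to be unnecessary.

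#### 4.3.1 Comparison with Earlier Proofs

Farahmand et al. (2016) bound $\|\hat h_{\hat Q}-T^\pi\hat Q\|_\nu$ and $\|\hat Q-\hat h_{\hat Q}\|_\nu$ separately. Each bound uses peeling and a relative deviation theorem quoted from Györfi et al. (2002, Theorem 19.3). The second also needs estimates of $J(\hat h_{\hat Q})$ and of an empirical regression error. These come from a further chaining argument, a modulus of continuity obtained by double peeling, and a case analysis (their Lemmas 23 and 24 and Theorem 16).

We keep their two basic comparisons, of $\hat h_Q$ with $T^\pi Q$ and of $\hat Q$ with $Q^\pi$, and their way of covering one action at a time. All the probabilistic arguments just listed are replaced by Lemma 7, whose proof is one chain and a union bound.

The closest later result we know is that of Liao et al. (2021), who obtain the same rate for a coupled penalized estimator in the average-reward setting. Their theorem assumes regularizers induced by inner products, and it leaves the analogues of $L_R$ and $L_P$ inside the constant. Dikkala et al. (2020), Duan et al. (2021) and Uehara et al. (2021) obtain fast rates for minimax estimators, which differ from (1)–(2). They rely on the theory of local Rademacher complexities.

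Elementary arguments are available for finite classes (Chen and Jiang, 2019) and for fitted Q-iteration with a single cover (Haußmann et al., 2026). Under A4, however, a single cover of radius $u$ gives a squared error of order $u^{-2\alpha}/n+u$. This yields only the slower rate $n^{-1/(1+2\alpha)}$.

The techniques in Lemma 7 are not new. Balázs et al. (2016, Theorem 1) analyze empirical risk minimization by an exponential moment bound on a coarse cover, followed by chaining at finer scales. The same division of scales appears for the logarithmic loss in Cesa-Bianchi and Lugosi (2001). To our recollection, representing a cell by a member of extremal mean also comes from this line of work. Offsetting noise by a negative square is the idea behind the offset complexity of Liang et al. (2015). The union bound over radii is a simple form of peeling (van de Geer, 2000). What we add is the reduction of the coupled problem to one inequality of this type.

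## 5. Conclusion and Future Work

The guarantee for REG-LSPI follows from one penalized uniform inequality, the optimality of the two minimizers, and the standard API recursion. Our proof uses the supremum-norm entropy in A4 and the fresh samples in A2, as these assumptions are stated. It does not address entropy in empirical norms, dependent samples, or the reuse of one data set across iterations. It would be interesting to find equally short arguments in those settings.

## Proofs and Auxiliary Results

Appendix A deduces Theorem 1 from Lemma 6 by a deterministic argument. Appendix B proves that lemma, and Appendix C proves Theorem 4. In Appendices A and B the policy is fixed, and we write
$$T=T^\pi,\qquad J_\pi=J(Q^\pi),\qquad W_Q=\hat T^\pi Q-TQ .$$

## Appendix A. Proof of Theorem 1 (Policy Evaluation)

**Lemma 6 (Noise and Change of Norm)** *Let A1–A5 and A7 hold, and let $\lambda>0$ and $0<\delta<1$. Put*
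$$\eta=c_0\,\frac{\lambda^{-\alpha}+\ln(2/\delta)}n,$$
*where $c_0=c'/(1-\alpha)^2$ for a suitable $c'$ depending only on $Q_{\max}$, $|\mathcal A|$ and $C$. With probability at least $1-\delta$, all $h,Q\in\mathcal F^{|\mathcal A|}$ satisfy*
$$4\langle W_Q,h-TQ\rangle_n\le\|h-TQ\|_n^2+2\lambda J^2(h)+2\lambda J^2(Q)+\eta,\tag{3}$$
$$\tfrac12\|Q-TQ\|_\nu^2\le\|Q-TQ\|_n^2+4\lambda J^2(Q)+\eta.\tag{4}$$

**Proof** See Appendix B. ∎

**Proof of Theorem 1** We work on the event of Lemma 6.

*The inner problem.* Take any $Q\in\mathcal F^{|\mathcal A|}$. By A7, $TQ$ is a competitor in (1). Comparing $\hat h_Q$ with it and expanding the square gives
$$\|\hat h_Q-TQ\|_n^2+\lambda J^2(\hat h_Q)\le2\langle W_Q,\hat h_Q-TQ\rangle_n+\lambda J^2(TQ).$$
Double this inequality and apply (3). The terms in $J^2(\hat h_Q)$ cancel, leaving
$$\|\hat h_Q-TQ\|_n^2\le2\lambda J^2(Q)+2\lambda J^2(TQ)+\eta\qquad\text{for all }Q\in\mathcal F^{|\mathcal A|}.\tag{5}$$

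*The outer problem.* Put
$$D=5J_\pi^2+\eta/\lambda,\qquad S=(1+\gamma^2L_P^2)D+L_R^2 .$$
By A6, $Q^\pi$ is a competitor in (2). Since $TQ^\pi=Q^\pi$, inequality (5) gives
$$\|\hat Q-\hat h_{\hat Q}\|_n^2+\lambda J^2(\hat Q)\le\|Q^\pi-\hat h_{Q^\pi}\|_n^2+\lambda J_\pi^2\le\lambda D.\tag{6}$$
In particular $J^2(\hat Q)\le D$, and A7 then gives $J^2(T\hat Q)\le2L_R^2+2\gamma^2L_P^2D=2(S-D)$.

*The Bellman error.* Apply (4) to $\hat Q$, split the empirical norm at $\hat h_{\hat Q}$, and use (5), (6) and $\eta\le\lambda D$:
$$\begin{aligned}
\tfrac12\|\hat Q-T\hat Q\|_\nu^2&\le2\|\hat Q-\hat h_{\hat Q}\|_n^2+2\|\hat h_{\hat Q}-T\hat Q\|_n^2+4\lambda J^2(\hat Q)+\eta\\
&\le2\|\hat Q-\hat h_{\hat Q}\|_n^2+8\lambda J^2(\hat Q)+4\lambda J^2(T\hat Q)+3\eta\\
&\le11\lambda D+8\lambda(S-D)\ \le\ 11\lambda S .
\end{aligned}\tag{7}$$

*The choice of $\lambda$.* The prescribed coefficient satisfies $1/n=\lambda^{1+\alpha}J_\pi^2$, so
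$$D=J_\pi^2\big(5+c_0+c_0\lambda^\alpha\ln(2/\delta)\big).$$
For $\lambda\le1$, inequality (7) already gives a bound of the required form. To cover every $n$, we add a second bound on the error.

Let $\Lambda=(2C)^{1/\alpha}$ and $\tau=\sqrt{2S}$. By A3, the functions $\hat Q(\cdot,a)$ and $(T\hat Q)(\cdot,a)$ lie in $\mathcal F_\tau$. By A4, $\mathcal N_\infty(\sqrt\Lambda\,\tau,\mathcal F_\tau)\le e^{1/2}<2$, so a single ball of radius $\sqrt\Lambda\,\tau$ contains them all. Hence $\|\hat Q-T\hat Q\|_\infty^2\le8\Lambda S$.

Combine this with (7), and use that $\min\{\lambda,\Lambda\}$ is at most both $\lambda$ and $\lambda^{1-\alpha}\Lambda^\alpha=2C\lambda^{1-\alpha}$:
$$\|\hat Q-T\hat Q\|_\nu^2\le22\min\{\lambda,\Lambda\}\,S\le22\lambda\Big[(1+\gamma^2L_P^2)J_\pi^2\big(5+c_0+2Cc_0\ln\tfrac2\delta\big)+L_R^2\Big].$$
Finally, $\lambda=J_\pi^{-2/(1+\alpha)}n^{-1/(1+\alpha)}$ and $\ln(2/\delta)\ge1/2$. The theorem follows with any $c_1\ge44(5+c_0+Cc_0)$. ∎

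## Appendix B. Proof of Lemma 6 (Noise and Change of Norm)

We use Hoeffding's (1963) inequality in the following form. For a fixed function $f$ with $\|f\|_\infty\le v$ and any $y>0$,
$$\mathbb P\Big\{(\mu-\mu_n)f>v\sqrt{2y/n}\Big\}\le e^{-y}.\tag{8}$$

**Lemma 7 (Penalized Uniform Inequality)** *Let $\mathcal G$ be an indexed family of measurable functions, each with a size $\Omega(g)\in[0,\infty)$. Suppose that for some $B,C'>0$ and $0<\alpha<1$:*

*(i) every $g\in\mathcal G$ satisfies $\|g\|_\infty\le B$ and $\mu g^2\le B\,\mu g$;*

*(ii) for all $u,\tau>0$, the family $\mathcal G_\tau=\{g:\Omega(g)\le\tau\}$ can be partitioned into at most $\exp(C'(\tau/u)^{2\alpha})$ cells of supremum-norm diameter at most $u$.*

*Put $b=2B+1+144/(1-\alpha)^2$. For any $\lambda>0$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\tfrac12\mu g\le\mu_ng+2\lambda\Omega^2(g)+b\,\frac{C'\lambda^{-\alpha}+2+\ln(1/\delta)}n\qquad\text{for all }g\in\mathcal G .$$

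**Proof** First fix $\tau>0$ and $t\ge1$. Put $H=C'\lambda^{-\alpha}$ and $u_j=2^{-j}\sqrt\lambda\,\tau$. For each $j\ge0$, use (ii) to partition $\mathcal G_\tau$ into at most $\exp(4^{\alpha j}H)$ cells of diameter at most $u_j$. Represent each cell by a member whose mean is within $1/n$ of the infimum of the means in that cell. These choices do not depend on the data.

For $g\in\mathcal G_\tau$, let $g_j$ represent its cell at level $j$. Then $\|g-g_j\|_\infty\le u_j$ and $\mu g_0\le\mu g+1/n$. Therefore
$$\tfrac12\mu g-\mu_ng=(\mu-\mu_n)g-\tfrac12\mu g\le\frac1n+\big(\tfrac12\mu g_0-\mu_ng_0\big)+\sum_{j\ge1}(\mu-\mu_n)(g_j-g_{j-1}).\tag{9}$$

*Level $0$.* By (i) and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mu e^{-g_0/(2B)}\le1-\frac{\mu g_0}{4B}\le e^{-\mu g_0/(4B)} .$$
By independence, $\mathbb E\exp\big(\frac n{2B}(\frac12\mu g_0-\mu_ng_0)\big)\le1$. There are at most $e^H$ choices of $g_0$. By Markov's inequality, outside an event of probability at most $e^{-t}$, they all satisfy
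$$\tfrac12\mu g_0-\mu_ng_0\le2B(H+t)/n.$$

*Level $j\ge1$.* There are at most $\exp(2\cdot4^{\alpha j}H)$ differences $g_j-g_{j-1}$, each bounded by $3u_j$. Apply (8) with
$$y=2\cdot4^{\alpha j}H+j+t\le2(2^{\alpha j}+j)^2(H+t).$$
Outside an event of probability at most $e^{-t-j}$, all these differences satisfy
$$(\mu-\mu_n)(g_j-g_{j-1})\le6\cdot2^{-j}(2^{\alpha j}+j)\sqrt{\lambda\tau^2(H+t)/n}.$$
Since $\sum_{j\ge1}2^{-j}(2^{\alpha j}+j)\le4/(1-\alpha)$, the series in (9) is at most
$$\frac{24}{1-\alpha}\sqrt{\lambda\tau^2\,\frac{H+t}n}\le\lambda\tau^2+\frac{144}{(1-\alpha)^2}\,\frac{H+t}n .$$
Thus, outside an event of probability at most $\sum_{j\ge0}e^{-t-j}$,
$$\tfrac12\mu g-\mu_ng\le\lambda\tau^2+b(H+t)/n\qquad\text{for all }g\in\mathcal G_\tau.\tag{10}$$

*All radii.* Apply (10) for each $l=1,2,\dots$, with $\lambda\tau_l^2=bl/n$ and $t_l=l+\ln(1/\delta)$. The total failure probability is at most
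$$\delta\sum_{l\ge1}\sum_{j\ge0}e^{-l-j}=\frac{\delta e}{(e-1)^2}<\delta.$$
Given $g$, take the least $l$ with $\Omega(g)\le\tau_l$, so that $bl/n\le\lambda\Omega^2(g)+b/n$. For this $l$, the right side of (10) equals $2bl/n+b(H+\ln(1/\delta))/n$, and the claim follows. ∎

**Proof of Lemma 6** Write $M=Q_{\max}$ and fix $s\in\{0,4\}$. For $h,Q\in\mathcal F^{|\mathcal A|}$, put
$$\Delta=h-TQ,\qquad g_{h,Q}=\Delta(\Delta-sW_Q),\qquad\Omega^2(g_{h,Q})=J^2(h)+J^2(Q).$$

*Condition (i).* The noise $W_Q$ has conditional mean zero given $Z$, so $\mu g_{h,Q}=\|\Delta\|_\nu^2$. By A1, A5 and A7, we have $|\Delta|\le2M$ and $|W_Q|\le3M$, and hence $|\Delta-sW_Q|\le14M$. So (i) holds with $B=(14M)^2$.

*Condition (ii).* Suppose that $h$ and $Q$ each change by at most $v$ in supremum norm. Then $\Delta$ and $W_Q$ each change by at most $2v$. Hence $g_{h,Q}$ changes by at most $2v\cdot14M+2M\cdot10v=48Mv$.

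If $\Omega(g_{h,Q})\le\tau$, then by A3 the $2|\mathcal A|$ functions $h(\cdot,a)$ and $Q(\cdot,a)$ lie in $\mathcal F_\tau$. Take a minimal cover of $\mathcal F_\tau$ of radius $u/(96M)$, and assign each of these functions to a ball that contains it. Pairs $(h,Q)$ with the same assignments form a cell of diameter at most $u$. By A4, (ii) holds with $C'=2|\mathcal A|\,C\max\{1,96M\}^2$.

Now apply Lemma 7 for both values of $s$, each with confidence parameter $\delta/2$. Take $c_0\ge b\max\{C',4\}$ and note that $2\le3\ln(2/\delta)$. With probability at least $1-\delta$, for all $h,Q$ and both $s$,
$$\tfrac12\|\Delta\|_\nu^2\le\|\Delta\|_n^2-s\langle W_Q,\Delta\rangle_n+2\lambda J^2(h)+2\lambda J^2(Q)+\eta .$$
Taking $s=4$ and bounding the left side below by zero gives (3). Taking $s=0$ and $h=Q$ gives (4). ∎

## Appendix C. Proof of Theorem 4 (Error Propagation)

The recursion below goes back to Munos (2003) and Antos et al. (2008). The final weighting is that of Farahmand et al. (2010).

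**Proof** The operator $U^\pi=\sum_{m\ge0}\gamma^m(P^\pi)^m$ is monotone, and $Q-Q^\pi=U^\pi(Q-T^\pi Q)$ for every bounded $Q$. Take $Q=\hat Q^{(k)}$. Since $\pi_{k+1}$ is greedy, $P^\pi Q\le P^{\pi_{k+1}}Q$ for every $\pi$. Hence
$$Q-Q^{\pi_k}=U^{\pi_k}\varepsilon_k,\qquad Q-Q^{\pi_{k+1}}\le U^{\pi_{k+1}}\varepsilon_k,$$
and
$$\begin{aligned}
Q^*-Q^{\pi_{k+1}}&=\gamma P^{\pi^*}Q^*-\gamma P^{\pi_{k+1}}Q^{\pi_{k+1}}\\
&\le\gamma P^{\pi^*}(Q^*-Q)+\gamma P^{\pi_{k+1}}(Q-Q^{\pi_{k+1}})\\
&\le\gamma P^{\pi^*}(Q^*-Q^{\pi_k})+\gamma\big(P^{\pi^*}U^{\pi_k}+P^{\pi_{k+1}}U^{\pi_{k+1}}\big)|\varepsilon_k| .
\end{aligned}$$
Iterate this inequality, starting from $Q^*-Q^{\pi_0}\le2R_{\max}/(1-\gamma)$, and integrate against $\rho$. By the Cauchy–Schwarz inequality,
$$\int(P^{\pi^*})^{m_1}(P^\pi)^{m_2}|\varepsilon_k|\,d\rho\le c_{\rho,\nu}(m_1,m_2;\pi)\,\|\varepsilon_k\|_\nu.$$
As $Q^*\ge Q^{\pi_K}$, we obtain
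$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\sum_{k=0}^{K-1}\gamma^{K-k}\,\Gamma_k(\pi_k,\pi_{k+1})\,\|\varepsilon_k\|_\nu+\frac{2\gamma^KR_{\max}}{1-\gamma}.$$
Now $\gamma^{K-k}\le\frac\gamma{1-\gamma}a_k^{1-r}a_k^r$. A second application of Cauchy–Schwarz bounds the sum by
$$\frac\gamma{1-\gamma}\cdot\frac2{1-\gamma}\,C_{\mathrm{PI}}^{1/2}(K;r)\Big(\sum_{k=0}^{K-1}a_k^{2r}\|\varepsilon_k\|_\nu^2\Big)^{1/2}.$$
The remaining term is at most $\frac{2\gamma}{(1-\gamma)^2}\gamma^{K-1}R_{\max}$. ∎
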